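# Warren's Theorem with Quantifiers: Tight Bounds for Data-driven Hyper-parameter Tuning with Nested Training Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for data-driven hyperparameter tuning are obtained by describing the tuned loss with a first-order formula and eliminating its quantifiers. This method cannot handle exponentials or logarithms, and the price it charges for nested optimization has had no matching statistical lower bound. We prove a version of Warren's sign-pattern theorem for arbitrary first-order formulas, without eliminating quantifiers. For polynomial formulas it shows that $N$ formulas in $p$ free variables, each with $M$ polynomials of degree $\Delta$ and quantifier blocks of dimensions $d_1,\dots,d_K$, realize at most
$$(1+N/p)^p\,(800M\Delta)^{p\prod_k(d_k+1)}$$
truth patterns. The exponent is exact. We deduce that the worst-case pseudo-dimension of tuning a $K$-level min–max objective is $(1+o(1))\,p\prod_k(d_k+1)\log_2(M\Delta)$ for large $M$, and we determine the minimax sample complexity for both training and validation losses. The theorem also covers Pfaffian functions, with any Boolean structure and unbounded variables. For every fixed $K$, it gives polynomial sample complexity for objectives built from sigmoids, softmax and cross-entropy.

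## 1 Introduction

The quality of a learned model depends on hyperparameters that are fixed before training starts. *Data-driven algorithm design* (Gupta and Roughgarden 2017; Balcan 2020) treats their choice as a learning problem. The learner sees independent problem instances $x\sim\mathcal D$ and seeks $\alpha\in\mathbb R^p$ with small expected loss $\ell_\alpha(x)$. The basic question is how many instances this takes.

The difficulty is that $\ell_\alpha(x)$ is defined through optimization. In ordinary training, it is the validation error of a minimizer of the training objective. In adversarial training, that objective is itself a maximum, and multi-stage robust problems add further levels. Each level contributes a block of quantifiers to the statement "$\ell_\alpha(x)\ge\tau$". Warren's theorem (Warren 1968), the standard tool for bounding the capacity of a parameterized class, applies only without quantifiers.

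Balcan, Nguyen, and Sharma (2025a) analyzed one hyperparameter with a piecewise polynomial objective. Le, Nguyen, and Nguyen (2026) handled several hyperparameters by quantifier elimination. Nguyen and Nguyen (2026) sharpened these bounds by block elimination and proved lower bounds for a single level of minimization. Two questions remain. The upper bounds multiply the dimensions of successive blocks, and one would like to know whether nesting really costs this much. Also, elimination is unavailable for the exponential function, so the framework excludes even a network trained with cross-entropy.

**Contributions.** We answer both questions with one counting theorem.

- We bound the number of truth patterns of arbitrary first-order formulas with polynomial or Pfaffian atoms (Theorem 4.1) and derive a pseudo-dimension bound (Theorem 4.2). The bounds depend on a quantity that we call the *width* of the formula. All constants are absolute.
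- We determine the worst-case pseudo-dimension of $K$-level tuning with piecewise polynomial objectives, including its leading constant (Theorems 5.1 and 5.2).
- We extend the analysis to the validation loss (Theorem 6.1). For both losses, the minimax number of instances is $\Theta\big(p\prod_k(d_k+1)\log(M\Delta)/\epsilon^2\big)$ once $M$ exceeds a fixed polynomial in the dimensions.
- We give polynomial guarantees for tuning sigmoid networks trained with cross-entropy, with no bound on weights or data. We also give nearly tight guarantees for adversarial training that do not depend on the size of the datasets (Section 7).

**Technical difference and overview.** Counting patterns does not require an equivalent quantifier-free formula. It is enough to find, for each finite set of points, a continuous function whose sign agrees with the formula on that set. We build such functions from minima and maxima over bounded sets.

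Truncating quantifiers and thickening equalities can create false witnesses. A Helly-type theorem shows that, in a block of dimension $d$, the minimum of $d+1$ suitable approximations has none. Carathéodory's theorem then shows that $d+1$ active constraints per block suffice to describe the critical points of the resulting function. The problem reduces to systems of equations in $p\prod_k(d_k+1)$ variables and their Lagrange multipliers.

**Notations.** We write $\mathbb I(\cdot)$ for an indicator and $\operatorname{conv}$ for the convex hull. Given block dimensions $d_1,\dots,d_K\ge1$, put
$$n=\sum_{k=1}^Kd_k,\qquad A_k=\prod_{j=1}^k(d_j+1),\qquad A_0=1.$$
The integer $\Delta\ge1$ always denotes a degree bound. We make the usual measurability assumptions.

### 1.1 Related Works

**Capacity of parameterized classes.** Goldberg and Jerrum (1995) bounded the VC dimension of semi-algebraic classes, using elimination for quantified formulas. Karpinski and Macintyre (1997) treated Pfaffian networks, and Balcan, Nguyen, and Sharma (2025b) brought this approach to algorithm configuration. Filmus et al. (2026) study classes definable with the exponential function. Their quantitative bound is restricted to existential formulas, and its dependence on the number of variables is stated only as a computable function.

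**Complexity of quantified formulas.** For polynomials, the standard bounds are in Basu, Pollack, and Roy (2006, Chapter 14), where $A_K$ appears as the exponent of the number of polynomials. Wilkie (1999) proved that every set definable with Pfaffian functions has finitely many components. Effective versions are due to Gabrielov (2003), Berarducci and Servi (2004) and, for restricted Pfaffian functions, Binyamini and Vorobjov (2022).

The work closest to Theorem 4.1 is by Gabrielov, Vorobjov, and Zell (2004). They use iterated fibred products to bound Betti numbers under quantifier alternation, provided that the variables range over cubes and the quantifier-free part defines an open or a closed set. Our products of certificates are an analogue of their construction. Gabrielov and Vorobjov (2009) remove the open-or-closed condition for a single projection. To our knowledge, these results do not give a VC bound polynomial in the dimensions for unrestricted Pfaffian formulas with alternation. Our use of the $(p,q)$-theorem is modelled on an argument of Chernikov and Simon (2015) in model theory.

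## 2 Preliminaries

### 2.1 Background on Learning Theory

**Definition 2.1 (Pseudo-dimension).** A class $\mathcal L=\{\ell_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $\tau_i$, the vectors $(\mathbb I(\ell_\alpha(x_i)\ge\tau_i))_{i\le N}$ exhaust $\{0,1\}^N$. The largest such $N$ is $\operatorname{Pdim}(\mathcal L)$.

**Theorem 2.2 (Li, Long, and Srinivasan 2001; Anthony and Bartlett 1999, Theorem 5.2).**

1. For a $[0,1]$-valued class of pseudo-dimension $V$, a sample of size $O((V+\log(1/\delta))/\epsilon^2)$ estimates all expectations within $\epsilon$, with probability at least $1-\delta$. Empirical risk minimization (ERM) then has excess risk at most $2\epsilon$.
2. For $\epsilon,\delta<1/64$, agnostic learning of a binary class of VC dimension $V$ to excess error $\epsilon$ with confidence $1-\delta$ requires $\Omega(V/\epsilon^2)$ examples.

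The *dual shatter function* of a set system is the largest number of nonempty cells in the Venn diagram of $m$ of its sets. A set of points *pierces* a family if it meets every member.

**Theorem 2.3 (Matoušek 2004).** Let $k\ge2$, and let a set system have dual shatter function $o(m^k)$. There is an integer $T$ such that every finite subfamily in which any $k$ or fewer sets have a common point is pierced by $T$ points.

### 2.2 Background on Real Geometry

**Definition 2.4 (Pfaffian functions).** A *chain of order $q$* on $\mathbb R^\nu$ is a list of analytic functions $\omega_1,\dots,\omega_q$ such that each $\partial\omega_i/\partial z_j$ is a polynomial of degree at most $\Delta$ in $z,\omega_1,\dots,\omega_i$. A *Pfaffian function over the chain* is a polynomial of degree at most $\Delta$ in $z,\omega_1,\dots,\omega_q$.

Order $0$ gives the polynomials. Exponentials, sigmoids and log-sum-exp are Pfaffian. Fixing some variables preserves the order and degree, and concatenating chains adds their orders.

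**Definition 2.5 (Formulas and their complexity).** A *formula* in the variables $z$ is a true/false function of a nonempty finite list of *constituents*. A constituent is either an *atom* $\operatorname{sign}P(z)$, with $P$ Pfaffian, or a *block* $(\exists y\in\mathbb R^d)\Psi(z,y)$, with $\Psi$ a formula and $d\ge1$. We write $\forall$ for $\neg\exists\neg$. Three quantities are defined recursively.

| | size $M$ | width $w$ | order $r$ |
|---|---|---|---|
| atom over a chain of order $q$ | $1$ | $1$ | $q$ |
| block $(\exists y\in\mathbb R^d)\Psi$ | $M(\Psi)$ | $(d+1)\,w(\Psi)$ | $(d+1)\,r(\Psi)$ |
| function of constituents | sum | maximum | maximum |

There is one additional rule, the *common-chain rule*. If all constituents of $\Psi$ are atoms over one chain of order $q$, the block may be assigned order $q$. A formula has *complexity* $(M,w,r)$ if these integers bound its size, width and order.

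**Example.** A prenex formula with blocks of dimensions $d_1,\dots,d_K$ and $M$ distinct atoms over one chain of order $q$ has complexity $(M,A_K,A_{K-1}q)$. A Boolean combination of many such formulas has the same width.

**Theorem 2.6.**

1. (Bézout inequality; Heintz 1983.) An irreducible complex affine variety of degree $D$ meets an affine subspace in at most $D$ irreducible components.
2. (Khovanskii 1991; see Gabrielov and Vorobjov 2004, Corollary 3.3, or Lotz and Natarajan 2026, Theorem 1.2.) Consider finitely many polynomials of degree at most $2\Delta$ in $z\in\mathbb R^\nu$ and a chain of order $\rho$. Their common zero set has at most $2^{\rho^2/2+1}(5\Delta)^\nu(6\nu\Delta)^\rho$ connected components.

## 3 Problem Settings

Let $\mathcal A\subseteq\mathbb R^p$ be the hyperparameter space. For $k\le K$, let $\Theta_k\subseteq\mathbb R^{d_k}$ be a nonempty product of intervals, possibly unbounded. An instance $x$ specifies a *training objective* $f_x(\alpha,\theta_1,\dots,\theta_K)$ and a *validation objective* $g_x(\alpha,\theta_1)$.

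**The nested optimization objective.** The model $\theta_1$ is trained to minimize
$$F_x(\alpha,\theta_1)=\sup_{\theta_2\in\Theta_2}\ \inf_{\theta_3\in\Theta_3}\cdots f_x(\alpha,\theta_1,\dots,\theta_K).$$
Ordinary training is the case $K=1$, where $F_x=f_x$. Min–max training is the case $K=2$. We study the losses
$$\ell^{\rm tr}_\alpha(x)=\inf_{\theta_1\in\Theta_1}F_x(\alpha,\theta_1),\qquad \ell^{\rm val}_\alpha(x)=\inf\Big\{g_x(\alpha,\theta_1):\theta_1\in\operatorname*{arg\,min}_{\Theta_1}F_x(\alpha,\cdot)\Big\},$$
and write $\mathcal L_{\rm tr}$ and $\mathcal L_{\rm val}$ for the two classes. We assume that $F_x$ is finite and that the loss under study lies in $[0,1]$. For $\mathcal L_{\rm val}$ we also assume that the arg min is nonempty.

**Statistical learning goal.** From independent instances drawn from $\mathcal D$, the learner must output, with probability at least $1-\delta$, some $\hat\alpha$ with $\mathbb E\,\ell_{\hat\alpha}(x)\le\inf_\alpha\mathbb E\,\ell_\alpha(x)+\epsilon$.

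**Assumption 1 (Structure).** Each of $f_x$ and $g_x$ has a list of *boundary functions* and a list of *piece functions*. At every point, the signs of the boundary functions determine a piece function that equals the objective there. The lists have total length at most $M$, and their entries are Pfaffian over one chain of order $q$. The lists and the chain may depend arbitrarily on $x$.

The case $q=0$ is the piecewise polynomial assumption of earlier work, with $M$ counting both boundaries and distinct pieces.

## 4 A General Learning-theoretic Complexity Framework without Elimination

Define
$$B(\nu,0)=(4\Delta)^\nu,\qquad B(\nu,\rho)=2^{\rho^2/2+1}(5\Delta)^{2\nu}(12\nu\Delta)^\rho\quad(\rho\ge1).$$

**Theorem 4.1 (Warren's theorem with quantifiers).** Let $\Phi_1,\dots,\Phi_N$ be formulas in $\alpha\in\mathbb R^p$, each of complexity $(M,w,r)$. Put $\Gamma=(200M)^{pw}B(pw,pr)$.

(a) The vector $(\Phi_1(\alpha),\dots,\Phi_N(\alpha))$ takes at most $(1+N/p)^p\,\Gamma$ values.

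(b) The set defined by each $\Phi_i$ has at most $\Gamma$ connected components.

For polynomial formulas, $\Gamma=(800M\Delta)^{pw}$.

*Proof sketch.* We consider locally Lipschitz functions whose generalized gradients are described by a short list of Lagrange systems. This class is closed under minima, maxima and maximization over a block (Lemma A.1). Its sign patterns can be counted through the critical values of these systems (Lemma A.3). In dimension $d$, the count for $m$ functions is $O(m^d)$, so Theorem 2.3 applies with $k=d+1$ (Lemma A.4). This lets us pass through an existential quantifier while keeping the correct signs on a given finite set (Proposition A.5). Appendix A contains the full proof. ∎

**Theorem 4.2 (Pseudo-dimension).** Let $\mathcal L=\{\ell_\alpha\mid\alpha\in\mathcal A\subseteq\mathbb R^p\}$. Suppose that, for every $x$ and $\tau$, some Boolean function of $L$ formulas of complexity $(M,w,r)$ is true when $\ell_\alpha(x)>\tau$ and false when $\ell_\alpha(x)<\tau$. Then
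$$\operatorname{Pdim}(\mathcal L)=O\big(p\log L+p(w+r)\log(2M\Delta)+p^2r^2\big).$$
If $r=0$, then $\operatorname{Pdim}(\mathcal L)\le p\,(a+\log_2(2a))$, where $a=\log_2L+w\log_2(800M\Delta)$.

*Proof.* Suppose $N$ instances are shattered, and fix $2^N$ hyperparameters that witness this. Lower the thresholds slightly, so that the labels are unchanged and there are no ties. Theorem 4.1 gives $2^N\le(1+NL/p)^p\,\Gamma$.

Put $u=N/p$ and $a=\log_2L+\frac1p\log_2\Gamma$, so that $a>9$ and $2^u/(1+u)\le2^a$. The left side is increasing for $u\ge1$ and exceeds $2^a$ at $u=a+\log_2(2a)$. Hence $N\le p(a+\log_2(2a))$. Both claims follow by substituting for $\Gamma$ and using $pr\log(pw)=O(p^2r^2+pw)$. ∎

**Remark (Comparison to prior works).** For polynomial prenex formulas and fixed $K$, Nguyen and Nguyen (2026, Theorem 4.2) obtain the same order of growth, with an unspecified constant depending on $K$. Theorem 4.2 has leading constant $1$ for every $K$, and Section 5.2 shows that this is optimal. For Pfaffian formulas, it removes the existential restriction of Filmus et al. (2026), and at fixed nesting depth it is polynomial in the number of variables. The proof does not use o-minimality. In fact, part (b) of Theorem 4.1 implies Wilkie's finiteness theorem.

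## 5 Tuning via Training Objective

### 5.1 Upper Bound

**Theorem 5.1.** Under Assumption 1, with $r=A_{K-1}q$,
$$\operatorname{Pdim}(\mathcal L_{\rm tr})=O\big(p(A_K+r)\log((M+n)\Delta)+p^2r^2\big).\tag{1}$$
If $q=0$, then $\operatorname{Pdim}(\mathcal L_{\rm tr})\le p(a+\log_2(2a))$, where $a=A_K\log_2(800(M+2n)\Delta)$.

*Proof.* Consider the formula
$$(\forall\theta_1\in\Theta_1)(\exists\theta_2\in\Theta_2)\cdots[f_x>\tau].$$
By induction over the blocks, it is implied by $\ell^{\rm tr}_\alpha(x)>\tau$ and it implies $\ell^{\rm tr}_\alpha(x)\ge\tau$. Its atoms are the boundary functions, the piece functions minus $\tau$, and at most $2n$ affine functions describing the domains. Its complexity is therefore $(M+2n,A_K,r)$. Apply Theorem 4.2 with $L=1$. ∎

### 5.2 Lower Bound

**Theorem 5.2.** Let $p,K,d_1,\dots,d_K,\Delta\ge1$ and $M\ge160n^2$. Put
$$V=pA_K\log_2\frac{M\Delta}{160n^2}.$$
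There is a problem satisfying Assumption 1 with $q=0$, bounded domains and $\{0,1\}$-valued losses, for which $\operatorname{Pdim}(\mathcal L_{\rm tr})\ge V$. For $\epsilon,\delta<1/64$, every learner for this problem needs $\Omega(V/\epsilon^2)$ instances.

*Proof sketch.* A block of $d$ variables cuts a composition of maps into $d+1$ parts. The next player challenges one part and cuts it again in the same move. Thus $K$ levels can verify $A_K$ iterations of an interval map. If this map has about $M\Delta/n^2$ full branches, the orbit of each hyperparameter stores about $A_K\log_2(M\Delta/n^2)$ bits. Each instance reads one of them. Appendix B contains the full proof. ∎

The construction combines the recursive composition of Davenport and Heintz (1988) with bit extraction (Bartlett, Maiorov, and Meir 1998). The idea of using determinism to spend only one alternation per level comes from time–space lower bounds (Fortnow et al. 2005).

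**Remark (Tightness of the bounds).** Fix $p$ and the block dimensions, and let $M\Delta\to\infty$ with $M\ge160n^2$. By Theorems 5.1 and 5.2, the largest pseudo-dimension for $q=0$ is
$$(1+o(1))\;p\prod_{k=1}^K(d_k+1)\;\log_2(M\Delta).$$
In particular, the exponent $pw$ in Theorem 4.1 cannot be lowered for either $M$ or $\Delta$.

## 6 Tuning via Validation Objective

**Theorem 6.1.** Under Assumption 1, the bound (1) also holds for $\operatorname{Pdim}(\mathcal L_{\rm val})$. Theorem 5.2 holds for $\mathcal L_{\rm val}$ with $V/2$ in place of $V$.

*Proof sketch.* We quantify over the optimal training value, which is a single real number. The statements "no model does better" and "some model attains this value with small validation loss" then stand side by side. Their widths combine by a maximum. Appendix C contains the full proof. ∎

**Corollary 6.2 (Minimax sample complexity).** Let $q=0$, $M\ge320n^3$, $\epsilon<1/64$ and $\delta=1/100$. For either loss, the worst-case sample complexity of tuning is
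$$\Theta\left(\frac{p\prod_{k=1}^K(d_k+1)\,\log(M\Delta)}{\epsilon^2}\right),$$
with absolute constants. It is attained by ERM.

*Proof.* The number $y=M\Delta/(160n^2)$ is at least $2n$, so $M\Delta\le40y^3\le y^9$. Combine Theorems 2.2, 5.1, 5.2 and 6.1. ∎

**Remark (Comparison to prior works).** For $K=1$, Nguyen and Nguyen (2026, Theorem 6.1) give a bound quadratic in $d_1$ and ask for the minimax rate. That case of Corollary 6.2 is linear in $d_1$. In general, validation costs only a constant factor, while each further level of optimization multiplies the cost by its dimension plus one.

## 7 Applications

**Networks trained with cross-entropy.** Fix a feedforward network with $d$ weights and $U$ units. The hidden units are sigmoid or tanh, and the output units are linear. An instance consists of at most $m$ examples, split into training and validation sets. The weights are partitioned into $p$ groups. Training minimizes, over all of $\mathbb R^d$, the softmax cross-entropy plus $\sum_j\alpha_j\|\theta_{(j)}\|_2^2$, where $\alpha\in(0,\infty)^p$. The validation objective is the classification error, with ties between classes broken by a fixed order.

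**Corollary 7.1.** For this problem, $\operatorname{Pdim}(\mathcal L_{\rm val})=O\big((pmU)^2+pd\log(dmU)\big)$.

No convexity, uniqueness of minimizers or bound on the data is required.

**Adversarial training on datasets of any size.** Now let an instance $x$ be any finite dataset, and let
$$\ell_\alpha(x)=\inf_{\theta\in\Theta_1}\frac1{|x|}\sum_{\xi\in x}\ \sup_{\zeta\in\Theta_2}f_\xi(\alpha,\theta,\zeta).$$
Here each $f_\xi$ is $[0,1]$-valued and piecewise polynomial, with at most $M$ boundary and piece functions. The number $d_2$ is the dimension of the perturbation of one example.

**Corollary 7.2.** For $\epsilon\le1/2$, ERM succeeds with
$$O\Big(\epsilon^{-2}\big(pd_1d_2\log(pd_1d_2M\Delta/\epsilon)+\log(1/\delta)\big)\Big)$$
instances. In the parameter range of Corollary 6.2, some such problems require $\Omega(pd_1d_2\log(M\Delta)/\epsilon^2)$ instances.

Both corollaries are proved in Appendix D.

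## 8 Conclusion and Future Work

We proved a sign-pattern bound for arbitrary first-order formulas. It gives the exact statistical cost of nested optimization for piecewise polynomial objectives, and it gives polynomial guarantees for Pfaffian objectives at any fixed depth.

Two limitations remain. The term $p^2r^2$ comes entirely from Khovanskii's bound, and we do not know whether it is necessary. Any improvement of that bound would carry over through Lemma A.2. Also, our lower bounds use specially designed discontinuous objectives. It would be useful to know which standard architectures attain them.

## Appendix A. Omitted Proofs for Section 4

### A.1 Certificates

For a locally Lipschitz function $\phi$, the generalized gradient $\partial\phi(z)$ is the convex hull of all limits of gradients of $\phi$ at points tending to $z$. We use the following standard facts (Clarke 1983, Chapter 2).

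- **(C1)** The map $\partial\phi$ has closed graph, and $\partial(-\phi)=-\partial\phi$.
- **(C2)** The generalized gradient of a finite maximum lies in the convex hull of the generalized gradients of the functions attaining the maximum.
- **(C3)** After some variables are fixed, the generalized gradient lies in the corresponding coordinate projection of the original one.
- **(C4)** If $\phi\le\psi$ near $z$, with equality at $z$, and $\psi$ is differentiable at $z$, then $\nabla\psi(z)\in\partial\phi(z)$. In particular, $0\in\partial\phi(z)$ at a local extremum.

A *certificate of type $(w,r)$* on $\mathbb R^\nu$ is a nonempty list of at most $w$ functions $g_i(z,u)$ that are Pfaffian over one chain of order at most $r$. Here $z\in\mathbb R^\nu$, and $u$ consists of at most $w-1$ *auxiliary variables*. The certificate *certifies* $\xi\in\mathbb R^\nu$ at $(z,t)$ if, for some $u$ and some probability vector $\lambda$,
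$$g_i(z,u)=t\ \text{ for all }i,\qquad\sum_i\lambda_i\nabla g_i(z,u)=(\xi,0).\tag{2}$$

The *product* of $j$ certificates, with repetition allowed, concatenates their lists. The factors share $z$ and use disjoint copies of their auxiliary variables. A product has at most $jw$ functions, at most $j(w-1)$ auxiliary variables, and a chain of order at most $jr$. Up to reordering, $s$ certificates have $\binom{s+j-1}{j}$ products with $j$ factors. Scaling the multipliers gives the following rule.

**Product rule.** Suppose the factors certify $\xi_1,\dots,\xi_j$ at $(z,t)$, and let $\mu_1,\dots,\mu_j\ge0$. Then the product satisfies (2) with $\xi=\sum_l\mu_l\xi_l$, for some $\lambda\ge0$ whose entries sum to $\sum_l\mu_l$.

A combination with fewer than $j$ terms can be padded by repeating a factor with weight zero.

Let $\mathcal G(s,w,r)$ be the class of locally Lipschitz functions $\phi$ that have a list of at most $s$ certificates of type $(w,r)$ such that
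$$\partial\phi(z)\subseteq\operatorname{conv}D(z)\quad\text{for all }z.$$
Here $D(z)$ is the set of vectors certified at $(z,\phi(z))$ by members of the list. A Pfaffian function of order at most $r$ is its own certificate, so it belongs to $\mathcal G(1,1,r)$.

**Lemma A.1 (Closure properties).**

1. The class $\mathcal G(s,w,r)$ is closed under negation, adding constants and fixing variables.
2. The union of the lists of finitely many functions is a valid list for their maximum and for their minimum.
3. Let $\phi(z,y)$ belong to $\mathcal G(s,w,r)$, with $y\in\mathbb R^d$, and suppose $\phi(z,y)\le R-\|y\|_\infty$ for a constant $R$. Then $\psi(z)=\max_y\phi(z,y)$ belongs to
$$\mathcal G\left(\tbinom{s+d}{d+1},\,(d+1)w,\,(d+1)r\right).$$
If all certificates of $\phi$ have no auxiliary variables and use one chain of order $q$, then $(d+1)r$ can be replaced by $q$.

*Proof.* For part 1, apply the same operation to every certificate and use (C1) and (C3). Part 2 follows from (C1) and (C2), because the functions attaining the extremum share the same value $t$. We prove part 3 in two steps.

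**Step 1: Gradients of $\psi$.** When $z$ ranges over a bounded set, $\phi(z,0)$ is bounded below. The maximizers $y$ therefore exist and stay in a bounded set, so $\psi$ is locally Lipschitz. Define
$$E(z)=\{\xi:(\xi,0)\in\partial\phi(z,y)\text{ for some maximizer }y\}.$$
Regarded as a function of $(z,y)$, $\psi$ dominates $\phi$ and equals it at the maximizers. By (C4), $\nabla\psi(z)\in E(z)$ wherever this gradient exists. If $z_i\to z$, a subsequence of maximizers at $z_i$ converges to a maximizer at $z$. By (C1), every limit of gradients of $\psi$ thus lies in $E(z)$. Hence $\partial\psi(z)\subseteq\operatorname{conv}E(z)$.

**Step 2: Reduction to $d+1$ certificates.** Let $\xi\in E(z)$, with maximizer $y$. There is a finite convex combination
$$(\xi,0)=\sum_l\mu_l(\xi_l,\eta_l)$$
of vectors certified at $((z,y),\psi(z))$. The vector $\mu$ lies in the polytope
$$\Big\{\mu'\ge0:\ \sum_l\mu'_l=1,\ \sum_l\mu'_l\eta_l=0\Big\}.$$
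This polytope has $d+1$ equality constraints, so each vertex has at most $d+1$ nonzero entries.

Take as the list for $\psi$ all products of $d+1$ certificates of $\phi$, now declaring $y$ auxiliary. Each product has at most $d+(d+1)(w-1)=(d+1)w-1$ auxiliary variables. For each vertex $\mu'$, the product rule shows that $\sum_l\mu'_l\xi_l$ is certified at $(z,\psi(z))$. The vector $\xi$ is a convex combination of these vectors, as required. In the special case, all factors are functions of $(z,y)$ over the same chain, which then serves for their product. ∎

### A.2 Counting Components

**Lemma A.2 (Critical values).** Consider at most $\nu$ functions $g_i(z,u)$ of at most $\nu$ variables in total, Pfaffian over a chain of order at most $\rho$. For every $b$ and $t$, the function
$$\Lambda(z,u,\lambda)=\tfrac12\|z-b\|^2-\sum_i\lambda_i\,(g_i(z,u)-t)$$
has at most $B(\nu,\rho)$ critical values.

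*Proof.* Suppose $\rho\ge1$. The equations $\nabla\Lambda=0$ involve at most $2\nu$ variables and have degree at most $2\Delta$ in these variables and the chain. By Theorem 2.6, the critical set has at most $B(\nu,\rho)$ connected components. By Sard's theorem, $\Lambda$ maps each component onto a connected null subset of $\mathbb R$, which is a point.

Suppose $\rho=0$, with $k$ functions and $\nu'$ variables $(z,u)$. The equations are affine in the monomials of degree at most $\Delta$ in $(z,u)$ and at most $1$ in $\lambda$. These monomials embed $\mathbb C^{\nu'}\times\mathbb C^k$ as an affine Segre–Veronese variety, of degree
$$\binom{\nu'+k}{k}\Delta^{\nu'}\le(4\Delta)^\nu.$$
By Theorem 2.6, the complex critical set has at most this many irreducible components. The polynomial $\Lambda$ is constant on each of them, since its differential vanishes there. ∎

**Lemma A.3 (Components and patterns).** For functions on $\mathbb R^p$, the following hold.

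1. If $\phi\in\mathcal G(s,w,r)$, then $\{\phi>0\}$ has at most $\binom{s+p}{p}B(pw,pr)$ connected components.
2. If $\phi_1,\dots,\phi_N\in\mathcal G(s,w,r)$, then $(\mathbb I(\phi_i(z)\ge0))_{i\le N}$ takes at most $\binom{2Ns+p}{p}B(pw,pr)$ values.

*Proof.* Let $U_1,\dots,U_k$ be distinct components of $\{\phi>0\}$.

**Step 1: Choose a regular level.** For each product of $p+1$ certificates of $\phi$, consider the smooth function $\sum_i\lambda_ig_i(z,u)$ on the affine space $\{\sum_i\lambda_i=1\}$. By Sard's theorem, we can choose $t>0$ that is not a critical value of any of these functions. We also take $t$ small enough that every set $Z_j=U_j\cap\{\phi\ge t\}$ is nonempty. The sets $Z_j$ are disjoint, and they are closed because $\phi$ vanishes on the boundary of $U_j$.

We claim that $0\notin\partial\phi(z)$ whenever $\phi(z)=t$. Otherwise, Carathéodory's theorem and the product rule give a solution of (2) with $\xi=0$ for a product of $p+1$ certificates. This solution is a critical point with value $t$, contrary to the choice of $t$.

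**Step 2: Choose a center.** There is a point $b$ whose distances to $Z_1,\dots,Z_k$ are pairwise distinct. Indeed, the set of points equidistant from $Z_j$ and $Z_{j'}$ is closed. It has empty interior, because moving such a point slightly toward a nearest point of $Z_j$ breaks the tie. Finitely many such sets cannot cover $\mathbb R^p$.

**Step 3: Turn distances into critical values.** At least $k-1$ of the distances are positive. For such an index $j$, let $z_j$ be a nearest point of $Z_j$ to $b$. Then $\phi(z_j)=t$, and $z_j$ is a local minimizer of
$$\max\Big\{\tfrac12\|z-b\|^2-\tfrac12\|z_j-b\|^2,\ \ t-\phi(z)\Big\}.$$
By (C2) and (C4), $0$ lies in the convex hull of $z_j-b$ and $-\partial\phi(z_j)$. By Step 1, the coefficient of $z_j-b$ is positive. So $z_j-b$ is a nonnegative combination of vectors in $D(z_j)$. By Carathéodory's theorem for cones, $p$ vectors suffice.

The product rule now shows that $\frac12\|z_j-b\|^2$ is a critical value of $\Lambda$ for a product of $p$ certificates. This product has at most $pw$ functions and at most $p+p(w-1)=pw$ variables. These critical values are distinct, so Lemma A.2 gives
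$$k\le1+\binom{s+p-1}{p}B(pw,pr)\le\binom{s+p}{p}B(pw,pr).$$

**Step 4: Count patterns.** Choose one point for each pattern. Choose $\eta>0$ so small that every negative value of a function $\phi_i$ at these points is below $-\eta$. The chosen points then lie in different components of $\{\min_i|\phi_i+\eta|>0\}$. This minimum belongs to $\mathcal G(2Ns,w,r)$ by Lemma A.1, so part 1 applies. ∎

### A.3 Matching a Formula on Finite Sets

A class $\mathcal F$ *matches* a set $X$ if, for every finite set $S$, some $\phi\in\mathcal F$ is strictly positive on $S\cap X$ and strictly negative on $S\setminus X$. The next lemma upgrades negativity on finite sets to negativity on compact sets.

**Lemma A.4 (Removing false witnesses).** Let $\mathcal F\subseteq\mathcal G(s,w,r)$ match $X\subseteq\mathbb R^\nu\times\mathbb R^d$, where $\nu\ge0$ and $d\ge1$. Let $S\subseteq X$ be finite. Let $C$ be a compact set that is disjoint from $X$ and contained in finitely many fibers $\{z\}\times\mathbb R^d$. Then there are $\phi_0,\dots,\phi_d\in\mathcal F$, all positive on $S$, such that $\min_j\phi_j<0$ on $C$.

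*Proof.* For each $\phi\in\mathcal F$ that is positive on $S$, define the closed set
$$C_\phi=\{c\in C:\phi(c)\ge0\}.$$
Fix the variable $z$ by Lemma A.1 and apply Lemma A.3 on each fiber. This shows that the sets $C_\phi$ have dual shatter function $O(m^d)$.

Suppose the conclusion fails. Then any $d+1$ or fewer of these sets have a common point. By Theorem 2.3, there is a single $T$ such that every finite subfamily is pierced by $T$ points. The closed sets
$$\{(c_1,\dots,c_T)\in C^T:\ c_i\in C_\phi\text{ for some }i\}$$
therefore have the finite intersection property. By compactness, one tuple $(c_1,\dots,c_T)$ pierces every $C_\phi$.

But $\mathcal F$ matches $X$, so some $\phi\in\mathcal F$ is positive on $S$ and negative at all of $c_1,\dots,c_T$. Its set $C_\phi$ is not pierced, which is a contradiction. ∎

The value of $T$ does not enter any of our bounds.

**Proposition A.5.** The set defined by a formula of complexity $(M,w,r)$ is matched by $\mathcal G\big((200M)^w/50,\,w,\,r\big)$.

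*Proof.* We use induction on the formula. Along the way, we show that a block of complexity $(M,w,r)$ needs at most $(200M)^w/100$ certificates.

**Step 1: Atoms.** The sign of $P$ is determined by the two predicates $P>0$ and $P\ge0$. On a finite set, these are matched by $P-\eta$ and $P+\eta$ for small $\eta>0$. An atom therefore uses $2=200/100$ certificates in total.

**Step 2: Boolean combinations.** Fix a finite set. Choose a matching function $\phi_j$ for each block and for each of the two predicates of each atom. Express the formula using AND, OR and NOT, with negations only on its inputs. Replace these operations by minimum, maximum and negation. The resulting function has the correct strict signs on the finite set.

By Lemma A.1, the union of the lists of the functions $\pm\phi_j$ is valid for this function. If the constituents have sizes $M_i$, its length is at most
$$2\sum_i(200M_i)^w/100\le(200M)^w/50.$$

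**Step 3: Blocks.** Let $\Phi(z)=(\exists y\in\mathbb R^d)\Psi(z,y)$, where $\Psi$ has complexity $(M,w,r)$. Put $W=(200M)^w$ and $s=W/50$. Fix a finite set $S$. For each $z\in S$ at which $\Phi$ holds, choose a witness $y_z$. Take $R>0$ larger than every $\|y_z\|_\infty$.

Apply Lemma A.4 to the set defined by $\Psi$, the points $(z,y_z)$, and
$$C=\{z\in S:\Phi(z)\text{ is false}\}\times[-R,R]^d.$$
With the resulting functions, define
$$\phi=\min\{\phi_0,\dots,\phi_d,\ R\pm y_1,\dots,R\pm y_d\},\qquad\psi(z)=\max_y\phi(z,y).$$
Let $z\in S$. If $\Phi(z)$ holds, then $\psi(z)\ge\phi(z,y_z)>0$. Otherwise $\phi(z,y)<0$ for all $y$, both inside and outside the cube. The maximum is attained, so $\psi(z)<0$.

The function $\phi$ has at most $(d+1)s+2d$ certificates. By Lemma A.1, $\psi$ has certificates of type $((d+1)w,(d+1)r)$, and their number is at most
$$\binom{(d+1)s+3d}{d+1}\le\big(e(s+3)\big)^{d+1}\le(W/10)^{d+1}\le W^{d+1}/100.$$
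The middle inequality uses $W\ge200$. This is the required bound for a block.

When the common-chain rule is used, take $\mathcal F$ in Lemma A.4 to be the class of functions constructed for $\Psi$ in Steps 1 and 2. Their certificates have no auxiliary variables and use the common chain. The last sentence of Lemma A.1 then gives order $q$. ∎

### A.4 Proof of Theorem 4.1

Put $s=(200M)^w/50$ and $B=B(pw,pr)$.

**Part (a).** Choose one point for each truth pattern, and match each $\Phi_i$ on these points by Proposition A.5. By Lemma A.3, the number of points is at most
$$\binom{2Ns+p}{p}B\le(2es)^p(1+N/p)^pB\le(1+N/p)^p\,\Gamma.$$

**Part (b).** Suppose the set $X$ defined by the formula has at least $k\ge2$ components. By repeatedly splitting a disconnected part, partition $X$ into nonempty relatively open sets $X_1,\dots,X_k$. The open sets
$$O_j=\{z:\operatorname{dist}(z,X_j)<\operatorname{dist}(z,X\setminus X_j)\}$$
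are disjoint, and $X_j\subseteq O_j$. Choose a point in each $X_j$, and choose $R$ so that all these points lie in $(-R,R)^p$.

Apply Lemma A.4 to these points with $\nu=0$, $d=p$ and $C=[-R,R]^p\setminus\bigcup_jO_j$. Let
$$\phi=\min\{\phi_0,\dots,\phi_p,\ R-\|z\|_\infty\}\in\mathcal G((p+1)s+2p,\,w,\,r).$$
The set $\{\phi>0\}$ lies in $\bigcup_jO_j$ and meets every $O_j$. By Lemma A.3,
$$k\le\binom{(p+1)s+3p}{p}B\le\big(e(2s+3)\big)^pB\le\Gamma.\qquad∎$$

## Appendix B. Omitted Proofs for Section 5

**Lemma B.1 (Verifying a composition).** Let $h_1,\dots,h_{A_K}$ map $[0,1]$ to itself. Suppose that, on $[0,1]^2$, each relation $h_a(u)=v$ is determined by the signs of a finite set $\mathcal R$ of polynomials of degree at most $\Delta$. Then, for $u,v\in[0,1]$,
$$h_{A_K}\circ\cdots\circ h_1(u)=v\iff\exists\theta_1\,\forall\theta_2\,\exists\theta_3\cdots\ \Omega(u,v,\theta_1,\dots,\theta_K).$$
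Here $\theta_k$ ranges over $[0,2n+1]^{d_k}$, and $\Omega$ is quantifier-free with at most $9n^2|\mathcal R|+6n$ polynomials of degree at most $\Delta$. When the formula is true, the witness $\theta_1$ is unique. Its $i$-th coordinate is the image of $u$ under the first $iA_K/(d_1+1)$ maps.

*Proof.* Let $H$ be a composition of $\prod_{j\ge k}(d_j+1)$ consecutive maps, and let $\bowtie$ be either $=$ or $\ne$. We show by downward induction on $k$ that, on $[0,1]^2$,
$$H(u)\bowtie v\iff\exists\theta_k\,\big[\theta_k\in[0,1]^{d_k}\wedge G\big],$$
where $G$ is prenex with prefix $\forall\theta_{k+1}\exists\theta_{k+2}\cdots$.

**Step 1: Split the composition.** Put $d=d_k$. Write $H=H_d\circ\cdots\circ H_0$ with parts of equal length, and set $(y_0,\dots,y_{d+1})=(u,\theta_k,v)$. For $i<d$, let $C_i$ be the statement $H_i(y_i)=y_{i+1}$. Let $C_d$ be the statement $H_d(y_d)\bowtie v$.

The maps are single-valued. So $H(u)\bowtie v$ holds exactly when some $\theta_k\in[0,1]^d$ satisfies all the $C_i$, and this $\theta_k$ must be the list of intermediate values. If $k=K$, take $G=\bigwedge_iC_i$.

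**Step 2: Choose a part and split it in one move.** Let $k<K$. Each $\neg C_i$ again has the form $=$ or $\ne$. By induction, it is equivalent to $\exists\theta_{k+1}[\theta_{k+1}\in[0,1]^{d_{k+1}}\wedge G_i(\theta_{k+1})]$. With $\mathbf e$ the first unit vector,
$$\bigvee_{i=0}^d\neg C_i\iff\exists\theta_{k+1}\bigvee_{i=0}^d\Big[\theta_{k+1}-2i\mathbf e\in[0,1]^{d_{k+1}}\wedge G_i(\theta_{k+1}-2i\mathbf e)\Big].$$
The translated cubes are disjoint and lie in the permitted range. For a given $\theta_{k+1}$, at most one cube condition holds. The common prefix of the $G_i$ can therefore be moved in front of the disjunction. Take $G$ to be the negation of the resulting formula. It is equivalent to $\bigwedge_iC_i$ and has the required prefix.

**Step 3: Count the polynomials.** Every polynomial used has the form $P(l,l')$, $l$ or $l-1$, with $P\in\mathcal R$. The affine forms $l,l'$ are among $u$, $v$, the $n$ quantified coordinates, and the forms $(\theta_{k+1})_1-2i$ with $1\le i\le d_k$ and $k<K$. There are at most $2n+1\le3n$ such forms. ∎

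*Proof of Theorem 5.2.* Put $m=\lfloor M/(40n^2)\rfloor\ge4$ and $b=\lfloor\log_2(m\Delta)\rfloor$. Then $pA_Kb\ge V$. Take $\mathcal A=[0,1]^p$ and $\Theta_k=[0,2n+1]^{d_k}$.

**Step 1: An interval map with many branches.** The function
$$T(u)=\tfrac12\big(1-\cos(\Delta\arccos(1-2u))\big)$$
is a rescaled Chebyshev polynomial of degree $\Delta$. It maps each of its $\Delta$ open intervals of monotonicity in $(0,1)$ onto $(0,1)$. For $0\le i<m$, let $I_i=[i/m,(i+1)/m)$, with the last interval closed. Define $h(u)=T(mu-i)$ on $I_i$. This gives disjoint open intervals $J_0,\dots,J_{m\Delta-1}$, each of which $h$ maps onto $(0,1)$.

For $1\le\beta\le b$, choose polynomials $Q_{\beta,i}$ of degree less than $\Delta$ as follows. On each $J_c\subseteq I_i$, the polynomial $Q_{\beta,i}$ is positive if the $\beta$-th lowest bit of $c$ is $1$, and negative otherwise. It suffices to place a simple root at each common endpoint where this bit changes. Define $\chi_\beta(u)=\mathbb I(Q_{\beta,i}(u)>0)$ on $I_i$.

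**Step 2: A shattered set.** For $j\le p$, $a\le A_K$ and $\beta\le b$, let
$$c_\alpha(j,a,\beta)=\chi_\beta\big(h^{a-1}(\alpha_j)\big),$$
where the exponent denotes iteration. These classifiers shatter all $pA_Kb$ triples. To see this, fix $j$ and choose integers $c_1,\dots,c_{A_K}<2^b$ with the desired bits. Pick $u_{A_K}\in J_{c_{A_K}}$. Working backward, pick $u_a\in J_{c_a}$ with $h(u_a)=u_{a+1}$. Then set $\alpha_j=u_1$.

**Step 3: The instances.** An instance is a tuple $x=(j,a,\beta,\sigma)$ with $\sigma\in\{0,1\}$. Apply Lemma B.1 to the sequence consisting of $a-1$ copies of $h$, then $\chi_\beta$, and then identity maps. We may take $\mathcal R$ to consist of
$$u-i/m\ \ (0<i<m),\qquad v-T(mu-i),\ \ Q_{\beta,i}(u)\ \ (0\le i<m),\qquad v,\ \ v-1,\ \ v-u.$$
Thus $|\mathcal R|\le3m+2\le4m$.

Let $f_x$ equal $0$ where $\Omega(\alpha_j,\sigma,\theta_1,\dots,\theta_K)$ holds and $1$ elsewhere, and let $g_x=0$. This uses at most $36n^2m+6n+3\le M$ boundary and piece functions. Moreover,
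$$\ell^{\rm tr}_\alpha(x)=\mathbb I\big(c_\alpha(j,a,\beta)\ne\sigma\big).$$
The instances with $\sigma=0$ are shattered. Tuning this problem is exactly agnostic learning of the class $\{c_\alpha\}$, so Theorem 2.2 gives the sample lower bound. ∎

## Appendix C. Omitted Proofs for Section 6

*Proof of Theorem 6.1.*

**Step 1: Quantify over the optimal value.** The condition $\ell^{\rm val}_\alpha(x)<\tau$ is equivalent to
$$(\exists v\in\mathbb R)\Big[(\forall\theta_1\in\Theta_1)\,[F_x\ge v]\ \wedge\ (\exists\theta_1\in\Theta_1)\,[F_x\le v\wedge g_x<\tau]\Big].\tag{3}$$
If $K=1$, the two inner conditions are quantifier-free. In that case (3) has complexity $(2M+4n,\,2A_1,\,2q)$.

**Step 2: Express the inner value.** Let $K\ge2$, and define
$$\operatorname{Above}(t)=(\exists\theta_2\in\Theta_2)(\forall\theta_3\in\Theta_3)\cdots[f_x>t].$$
This formula is implied by $F_x>t$ and implies $F_x\ge t$. Hence, whether or not the inner extrema are attained,
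$$F_x\ge v\iff\forall t\,[t<v\Rightarrow\operatorname{Above}(t)],\qquad F_x\le v\iff\forall t\,[t>v\Rightarrow\neg\operatorname{Above}(t)].$$
Substitute these into (3). Every nested sequence of blocks contains each $\theta_k$ at most once, together with the two scalars $v$ and $t$. The resulting complexity is
$$(2M+4n+2,\ 4A_K,\ 4A_{K-1}q).$$
For every $K$, Theorem 4.2 applied to the negation of (3) proves the upper bound.

**Step 3: The lower bound.** Modify the construction in Appendix B as follows. Keep only the instances with $a\le d_1A_K/(d_1+1)$, which retains at least half of the shattered triples. Replace the last identity map by the constant map $0$, and use $v=0$ in place of $v=\sigma$.

The formula of Lemma B.1 is now always true. Its unique witness $\theta_1$ is the unique minimizer of $F_x$, and the last coordinate of this witness is $c_\alpha(j,a,\beta)$. Put
$$g_x(\alpha,\theta_1)=\big|\,\mathbb I((\theta_1)_{d_1}>1/2)-\sigma\,\big|.$$
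The lists have total length at most $36n^2m+6n+5\le M$, and $\ell^{\rm val}_\alpha(x)=\mathbb I(c_\alpha(j,a,\beta)\ne\sigma)$. We conclude as in Appendix B. ∎

## Appendix D. Omitted Proofs for Section 7

*Proof of Corollary 7.1.* The training objective is continuous and coercive, so it has a minimizer. For each example, list the outputs of the hidden units in topological order. Append the exponentials of the logits, the reciprocal of their sum, and the logarithm of their sum.

The derivative of a sigmoid or tanh is a quadratic polynomial in its value. By the chain rule, this list is a Pfaffian chain in the weights, whose degree grows by at most three per layer. Concatenating over the examples gives $q\le m(U+2)$ and $\Delta=O(U)$.

The training objective has one piece. The validation error takes at most $m+1$ constant values, selected by the signs of at most $mU^2$ differences of logits. So $M=O(mU^2)$, and Theorem 6.1 with $K=1$ gives the claim. ∎

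*Proof of Corollary 7.2.* Let $J=\lceil16/\epsilon\rceil$, and define
$$\tilde f_\xi(\alpha,\theta)=\frac1J\sum_{j=1}^J\mathbb I\big((\exists\zeta\in\Theta_2)\ f_\xi(\alpha,\theta,\zeta)>j/J\big).$$
This is within $1/J$ of $\sup_\zeta f_\xi$. Regard $\xi$ as the input and $(\alpha,\theta)$ as the parameter. By Theorem 4.2, these functions have pseudo-dimension at most
$$V_0=O\big((p+d_1)\,(\log J+d_2\log((M+d_2)\Delta))\big).$$

Apply Theorem 2.2 to the uniform distribution on a dataset $x$. It gives a multiset of $m=O(V_0J^2)$ examples on which the average of $\tilde f_\xi$ is within $1/J$ of its average on $x$, for all $(\alpha,\theta)$. Fix such a multiset for each $x$, and let $\tilde\ell_\alpha(x)$ be the infimum of this average over $\theta$. Then $|\tilde\ell_\alpha(x)-\ell_\alpha(x)|\le2/J\le\epsilon/8$.

The condition $\tilde\ell_\alpha(x)<\tau$ is one block over $\theta$, applied to a Boolean function of $mJ$ blocks over $\zeta$ and the constraints defining $\Theta_1$. It has width $(d_1+1)(d_2+1)$ and size at most $mJ(M+2d_2)+2d_1$. By Theorem 4.2, the class $\{\tilde\ell_\alpha\}$ has pseudo-dimension $O(pd_1d_2\log(pd_1d_2M\Delta/\epsilon))$.

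Uniform convergence within $\epsilon/4$ for $\tilde\ell$ implies uniform convergence within $\epsilon/2$ for $\ell$, which proves the upper bound. The lower bound is Corollary 6.2 with $K=2$, applied to datasets with one example. ∎
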